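# The Optimal Cost of Fixed-Confidence Best Arm Identification with Decreasing Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification among $K$ Gaussian arms whose variance in round $t$ is $\sigma^2/t$, when every round costs $1$ and every sample costs $c$. Roychowdhury, Reddy, Jagannathan and Moharir introduced this problem, gave two policies, and left lower bounds open. We determine the optimal expected cost of every instance, averaged over the labelings of its arms, up to universal constants. The result holds for all $K$, all $c$ and all error levels $\delta\le 1/20$. One policy attains this cost on every instance when it is given the sub-optimality gap. Without side information, it pays one additional iterated-logarithm term, which we show is necessary. The improvement over the earlier guarantees can exceed a factor of $\sqrt K$. We also find the exact leading constant of the optimal cost as $\delta\to0$ and attain it without side information.

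## I. Introduction

Suppose that $K$ prototypes are placed on a test bench at the same moment. Readings are erratic at first and settle as the bench runs in. Each reading must be paid for, and so must each day that passes before a winner is chosen. The experimenter has to decide both what to measure and when to measure it.

Roychowdhury et al. [1] modeled such situations as a bandit with fixed means and decreasing variances. Their policy WTCS is given the gap $\Delta$ between the two largest means, and their policy PS-WSE has no side information. The respective cost guarantees are

$$
O\Big(\frac{\sigma}{\Delta}\sqrt{cK\ln\frac K\delta}\Big)
\quad\text{and}\quad
O\Big(\frac{\sigma}{\Delta}\sqrt{cK\ln\frac{36\sigma^2}{c\delta\Delta^2}}\Big). \tag{1}
$$

The second holds on an event of probability at least $1-\delta$. We improve both guarantees and prove matching lower bounds.

### A. Analytical Challenges and Contributions

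Three features separate this problem from the stationary one. First, an arm can be sampled only once per round, so a policy must economize on samples and on rounds together. When $c$ is small, a policy that samples one arm at a time can lose a factor polynomial in $K$. Second, a late sample may be far more precise than needed and still costs $c$. Third, cost grows like the square root of the information collected. The usual lower bounds on *expected* information therefore do not bound the expected cost.

Our contributions are the following.

(a) For a known gap, we give a policy whose cost is $O(\Phi)$, both in expectation and with probability $1-\delta$. The quantity $\Phi$ is defined in (2).

(b) With no side information, the same policy costs $O(\Phi+\Psi)$. The iterated-logarithm term $\Psi$, defined in (3), depends on neither $K$ nor $\delta$.

(c) We prove a lower bound $\Omega(\Phi)$ for every instance, valid even when the gap is known, and we show that $\Psi$ cannot be removed. This answers the lower-bound question of [1].

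(d) We show that the optimal expected cost is $(\Gamma+o(1))\sqrt{\ln(1/\delta)}$ as $\delta\to0$, where $\Gamma$ is the value of an explicit program. A single policy attains this and retains the expected-cost bound in (b).

### B. Related Works

We know of no guarantees for this model beyond those in [1]. Other models with sampling costs or deadlines are studied in [2], [3], with stationary rewards.

For stationary bandits, Garivier and Kaufmann [4] found the exact sample complexity as $\delta\to0$. Our program for $\Gamma$ uses their pairwise information constraints. The scheme of a pilot estimate, a planned batch and a fallback appears in [5]. Farrell [6] showed that an unknown gap costs an iterated logarithm, and our proof of the analogous fact follows the counting approach of [7]. Logarithmic penalties in the number of arms are known for non-adaptive sampling [8].

For fixed $\delta$, Chen and Li [9] conjectured that the stationary sample complexity is governed by the *gap entropy*. Chen, Li and Qiao [10] came close to proving this. Aronow, Kallus and Lopatto [11] and Yao, Zhao and Zhou [12] proved it. These works count samples only, and we borrow several of their ideas.

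Our policy eliminates arms against a reference found by median elimination [13], [14]. It allocates error probability in proportion to work, as in [10], and reuses the reference within a scale, as in [12]. The two-part error estimate in Lemma 3 and the common alternative in the entropy lower bound are adapted from [11], [12]. The new elements are the simultaneous control of rounds, samples and rounding costs, lower bounds that hold in probability and under a known gap, and the constant $\Gamma$. All proofs are given in full.

## II. Problem Setup and Preliminaries

An instance is a vector $\nu=(\mu_1,\dots,\mu_K)\in\mathbb R^K$, $K\ge2$, with a unique largest entry. In round $t=1,2,\dots$ a policy samples a possibly empty set of arms. Each sampled arm $k$ returns an independent $\mathcal N(\mu_k,\sigma^2/t)$ reward. Policies may be randomized. A policy $\pi$ that stops after $\tau$ rounds and $\eta$ samples outputs an arm $\hat k$ and pays

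$$\mathcal C_\pi=\tau+c\eta ,\qquad c>0 .$$

The class $\Pi(\delta)$ consists of the policies that output the best arm with probability at least $1-\delta$ on every instance. The larger class $\Pi_\Delta(\delta)$ requires this only on instances with gap exactly $\Delta$. Throughout, $0<\delta\le1/20$ and $L=\ln(1/\delta)$.

For the analysis we order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_j=\mu_1-\mu_j$ and $\Delta=\Delta_2$, and define

$$
H=\sum_{j\ge2}\Delta_j^{-2},\qquad D=\max_{j\ge2}\Delta_j^{-2}\ln\frac j\delta .
$$

For $r\in\mathbb Z$ let $G_r=\{j\ge2:4^r\le\sigma^2\Delta_j^{-2}<4^{r+1}\}$ and $p_r=H^{-1}\sum_{j\in G_r}\Delta_j^{-2}$. The gap entropy [9] is $\mathrm{Ent}=\sum_rp_r\ln(1/p_r)$, with empty groups omitted. Our bounds use

$$
\Phi(\nu)=1+cK+\sigma\sqrt{cH\,(L+\mathrm{Ent})}+\sigma\sqrt D, \tag{2}
$$

$$
\Psi(\nu)=\frac\sigma\Delta\sqrt{(1+c)\ln\ln\Big(e^e+\frac{\sigma}{\Delta\sqrt{1+c}}\Big)} . \tag{3}
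$$

In (2), the term $1+cK$ pays for looking at the arms once. The next term balances waiting against sampling. The last term is the time needed even if samples are free.

Constants in $O,\Omega,\Theta$ are universal unless stated otherwise. In the algorithms and proofs we divide all rewards by $\sigma$, so that $\sigma=1$. We write $h_j=\Delta_j^{-2}$, with $h_1=\infty$.

## III. Algorithms and Performance Guarantees

We first treat a known gap and then remove this knowledge. The lower bounds and the exact constant follow.

### A. Known Sub-optimality Gap

Our policy, Budgeted Screening and Verification (BSV), runs in epochs with doubling budgets $T$. Set

$$M=1+\lceil1/c\rceil,\qquad \alpha=10^{-5}\delta,\qquad\Lambda=\ln(1/\alpha).$$

Then $1+c\le cM\le1+2c$ and $\Lambda\le5L$. A round with $M$ samples costs at most twice as much as a round with one. Each epoch therefore screens the arms only until $M$ remain, and then compares the survivors in parallel.

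An epoch begins with $T$ idle rounds, so all its samples have variance at most $1/T$. It uses two subroutines.

**Probe$(V,v)$** samples every arm of $V$ for $\lceil v/T\rceil$ rounds and returns the averages $Y_j$. Given the past, these are independent Gaussians with means $\mu_j$ and variance at most $1/v$. Thus, for $x\ge0$,

$$
\mathbb P\big(\pm(Y_j-\mu_j)\ge x\big)\le e^{-vx^2/2},\qquad \text{cost}\le(1+v/T)(1+c|V|). \tag{4}
$$

**Ref$(S,\varepsilon,\beta)$** is median elimination cut off at $M$ arms. Start with $V=S$ and put $\varepsilon_k=(\varepsilon/10)(4/5)^k$. For $k=0,1,\dots$, while $|V|>M$, call Probe$(V,8\varepsilon_k^{-2}\ln(12\cdot2^k/\beta))$ and keep the $\lceil|V|/2\rceil$ empirically best arms. Finally, return the empirically best arm of Probe$(V,32\varepsilon^{-2}\ln(4M/\beta))$.

Screening proceeds through levels $s$, which are powers of $4$, possibly with negative exponents. Let $f(q)=q\ln(1/(\alpha q))$. In epoch $i$, a level entered with $n$ arms has *weight* $q=cns/T^2$ and *charge*

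$$
g=cn+Tf(q)+\frac sT\big(\ln M+(1+c)\ln i\big). \tag{5}
$$

**Algorithm 1: BSV.** The input is $c,K,\delta$ and an integer $T_1\ge1+cK$. For $i=1,2,\dots$, run the following epoch.

1. Set $T=T_i=2^{i-1}T_1$, $W=T^2/c$ and $u=W/M$. Idle for $T$ rounds.
2. Set $S=\{1,\dots,K\}$. Set $s=s_0$, the largest power of $4$ not exceeding $\min\{T/\Lambda,\ T^2/(2\ln M)\}$.
3. *Screening.* While $|S|>M$, *enter* level $s$:
   - (a) Set $n=|S|$, $q=ns/W$ and $\varepsilon=s^{-1/2}$. If $q>1$, or if the charges of this epoch including the present one exceed $T$, go to the next epoch. Otherwise *execute* (b)–(d).
   - (b) Let $b=\mathrm{Ref}(S,\varepsilon,\alpha q)$ and $\theta=\mathrm{Probe}(\{b\},2s\ln(2i^2/(\alpha q)))$.
   - (c) In passes $k=1,2,\dots$, let $Y=\mathrm{Probe}(S,2s\ln(2^k/(\alpha q)))$. Delete from $S$ the arms with $Y_j<\theta-3\varepsilon$, one at a time, halting if $|S|$ reaches $M$. End the passes when $|S|=M$ or when a pass deletes fewer than half of the arms it probed.
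   - (d) Replace $s$ by $4s$.
4. *Verification.* Let $a$ be the empirically best arm of Probe$(S,u)$. Let $Z$ be the result of a second Probe$(S,u)$. Stop and output $a$ if

$$
Z_a-Z_j\ge u^{-1/2}\Big(1+2\sqrt{\ln(i^2/\alpha)}\Big)\quad\text{for all }j\in S\setminus\{a\}. \tag{6}
$$

The gap is used only to choose $T_1$.

**Theorem 1.** *For every integer $T_1\ge1+cK$, BSV belongs to $\Pi(\delta)$. If $T_1=\lceil1+cK+\sigma\sqrt{1+c}/\Delta\rceil$, then on every instance $\nu$ with gap $\Delta$,*

$$\mathbb E_\nu[\mathcal C_{\rm BSV}]=O(\Phi(\nu)).$$

*Moreover, with probability at least $1-\delta$, the output is correct and the cost is $O(\Phi(\nu))$.*

### B. No Side-information about Arm Means

Without the gap, we start from the smallest permitted budget.

**Theorem 2.** *With $T_1=\lceil1+cK\rceil$, BSV belongs to $\Pi(\delta)$, and on every instance $\nu$,*

$$\mathbb E_\nu[\mathcal C_{\rm BSV}]=O(\Phi(\nu)+\Psi(\nu)).$$

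*Moreover, with probability at least $1-\delta$, the output is correct and the cost is $O(\Phi(\nu)+\Psi(\nu))$.*

### C. Lower Bounds

A policy can be tuned to one labeling of an instance. As in [9], we remove this advantage by averaging. Let $\overline{\mathcal C}_\pi(\nu)$ be the expected cost of $\pi$, averaged over the $K!$ relabelings of $\nu$. Our upper bounds hold for each labeling.

**Theorem 3.**

*(i) For every instance $\nu$ with gap $\Delta$ and every $\pi\in\Pi_\Delta(\delta)$, we have $\overline{\mathcal C}_\pi(\nu)=\Omega(\Phi(\nu))$.*

*(ii) Fix $\pi\in\Pi(\delta)$, a mean $\mu_1$, and means $\mu_3,\dots,\mu_K$ below it. Let $\nu_r$ have $\mu_2=\mu_1-\sigma2^{-r}$. For all $r$ in a subset of $\mathbb N$ of density one,*

$$\mathbb E_{\nu_r}[\mathcal C_\pi]\ge\tfrac1{35}\,2^r\sqrt{(1+c)\ln r}=\Omega(\Psi(\nu_r)).$$

Theorems 1 and 3(i) give, for every instance,

$$
\inf_{\pi\in\Pi_\Delta(\delta)}\overline{\mathcal C}_\pi(\nu)=\Theta(\Phi(\nu)),\qquad
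\inf_{\pi\in\Pi(\delta)}\overline{\mathcal C}_\pi(\nu)=\Theta(\Phi(\nu)).
$$

Since $\Phi(\nu_r)/\Psi(\nu_r)\to0$, part (ii) shows that a policy without side information cannot avoid the term $\Psi$.

### D. The Exact Constant

In continuous time, sampling an arm during the last $n$ of $t$ rounds gives precision $w(t,n)/\sigma^2$, where $w(t,n)=nt-n^2/2$. Define

$$
\Gamma(\nu)=\min\Big\{t+c\sum_kn_k:\ 0<n_k\le t\ \ \forall k,\quad \frac1{w(t,n_1)}+\frac1{w(t,n_j)}\le\frac{\Delta_j^2}{2\sigma^2}\ \ \forall j\ge2\Big\}. \tag{7}
$$

The minimum exists because the sublevel sets are compact. The value is nonincreasing in each gap, and multiplying all gaps by $\lambda$ divides it by $\lambda$.

The policy Pilot, Wait and Verify (PWV) is the policy of Theorem 2 with one addition. Put $\zeta=L^{-1/4}/4$ and $L'=\ln(2/\delta)$.

**Algorithm 2: the additional steps of PWV.** Run these after step 1 of each epoch, provided that no plan has been tried yet.

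1. *Pilot.* Call Probe on all arms with $v_i=T^2/(1+cK)$. Let $a$ be the empirically best arm, $\hat\Delta_j$ the empirical gaps for $j\ne a$, and $\hat\Delta$ their minimum. Put $\rho_i=\sqrt{2\ln(2KL)/v_i}$. If $2\rho_i>\zeta\hat\Delta$, resume the epoch.
2. *Plan.* Otherwise solve (7) with best arm $a$ and gaps $(1-2\zeta)\hat\Delta_j$. During the next $\lceil t\sqrt{L'}\rceil$ rounds, sample arm $k$ in the last $\lceil n_k\sqrt{L'}\rceil$ rounds only.
3. *Test.* Let $Z_k$ be the average of these samples weighted by their round numbers, and let $Q_k$ be the sum of the weights. Stop and output $a$ if $Z_a-Z_j\ge\sqrt{2L'(1/Q_a+1/Q_j)}$ for all $j\ne a$. Otherwise resume the epoch.

**Theorem 4.** *PWV belongs to $\Pi(\delta)$ and satisfies $\mathbb E_\nu[\mathcal C_{\rm PWV}]=O(\Phi(\nu)+\Psi(\nu))$. For every fixed $\nu$ and $c$, and every family of policies $\pi_\delta\in\Pi(\delta)$,*

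$$
\lim_{\delta\to0}\frac{\mathbb E_\nu[\mathcal C_{\rm PWV}]}{\sqrt{\ln(1/\delta)}}=\Gamma(\nu)\le\liminf_{\delta\to0}\frac{\mathbb E_\nu[\mathcal C_{\pi_\delta}]}{\sqrt{\ln(1/\delta)}} .
$$

## IV. Comparison with Earlier Guarantees

The comparison in this section is analytical.

### A. General Instances

PS-WSE samples with period $cK$, so we compare in the regime $cK\ge1$. The bounds (1) cannot extend to all $c$, because they vanish as $c\to0$ while $\Phi$ does not.

Put $x=\sigma^2/\Delta^2$ and assume $x\ge c$. Let $R$ be the largest index of a nonempty group. Gibbs' inequality with weights $2^{-(R-r+1)}$ gives $\sigma^2H\,\mathrm{Ent}=O(Kx)$. Also,

$$\sigma^2D\le x\ln\frac{x}{c\delta}+x\ln\frac{cK}{x}\le x\ln\frac x{c\delta}+cK.$$

Finally, $\Psi^2=O(cKx\ln\ln(e^e+x/c))$. Hence Theorems 1 and 2 recover (1), apart from the additive term $cK$. That term is omitted in (1) but is necessary by Theorem 3.

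### B. Examples

Take $c=\sigma=1$, a fixed $\delta$, and a small gap $\Delta\le1/K$. The table gives the order of each guarantee, multiplied by $\Delta$.

| Gaps $\Delta_3,\dots,\Delta_K$ | WTCS [1] | Theorem 1 | PS-WSE [1] | Theorem 2 |
|---|---|---|---|---|
| all equal to $1$ | $\sqrt{K\ln K}$ | $1$ | $\sqrt{K\ln(1/\Delta)}$ | $\sqrt{\ln\ln(1/\Delta)}$ |
| all equal to $\Delta$ | $\sqrt{K\ln K}$ | $\sqrt K$ | $\sqrt{K\ln(1/\Delta)}$ | $\sqrt{K+\ln\ln(1/\Delta)}$ |

For $K=2$, convexity of $1/w(t,\cdot)$ lets us take $n_1=n_2=n$ in (7). Then $t=4x/n+n/2$, and optimizing over $n$ gives

$$\Gamma(\nu)=\frac\sigma\Delta\sqrt{8+32c}.$$

At $c=1$ this is about $6.32\,\sigma/\Delta$. The bound of [1, Theorem 2] has leading constant $12\sqrt2\,\sigma/\Delta\approx16.97\,\sigma/\Delta$.

## V. Proofs

### A. Proofs of Theorems 1 and 2

We use four lemmas. Every probability bound for an epoch holds conditionally on any history before its screening stage.

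The function $f$ is subadditive. On $(0,1]$ it is increasing and satisfies $f(q)\ge\Lambda q\ge q$. Step 3(a) therefore ensures that the executed levels of an epoch satisfy

$$
\sum q\le1\qquad\text{and}\qquad s\le W/n<u. \tag{8}
$$

**Lemma 1.** *With probability at least $1-\beta$, Ref$(S,\varepsilon,\beta)$ returns an arm whose mean is at least $\max_{j\in S}\mu_j-\varepsilon$. Epoch $i$ costs $O(T_i)$ on every sample path.*

*Proof.* Suppose the largest mean in $V$ falls by more than $\varepsilon_k$ in halving step $k$. Then either its arm was underestimated by $\varepsilon_k/2$, or every retained arm was overestimated by $\varepsilon_k/2$. By (4) and Markov's inequality, this has probability at most $3\beta/(12\cdot2^k)$. These probabilities sum to at most $\beta/2$, and $\sum_k\varepsilon_k=\varepsilon/2$. In the last probe, all errors are at most $\varepsilon/4$ except with probability $\beta/2$. This proves the first claim.

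Now consider an executed level, so that $\beta=\alpha q$. Halving step $k$ has $|V|\le2n2^{-k}$ and $c|V|\ge1$. Since $(5/4)^2/2<1$, (4) shows that these steps together cost

$$O\big(cn+cns\ln(1/\beta)/T\big)=O(cn+Tf(q)).$$

The same bound holds for the passes, because pass $k$ probes at most $n2^{1-k}$ arms.

The last probe of Ref costs $O(cn+Tf(q)+cMs\ln M/T)$. Here $cM\ln M\le3\ln M+cM$, as one sees by treating $c<1$ and $c\ge1$ separately. The probe for $\theta$ costs $O(cn+Tf(q)+(1+c)s\ln i/T)$. So the level costs $O(g)$, and screening costs $O(T)$.

Since $cM\le1+2c\le T$, verification costs at most $2(1+u/T)(1+cM)\le8T$. ∎

For $0<\phi\le1/4$, call an executed level *$\phi$-clean* if the following hold:

- Ref meets the guarantee of Lemma 1, and $|\theta-\mu_b|\le\varepsilon$.
- Every pass that probes arm 1 has $Y_1\ge\mu_1-\varepsilon$.
- In every pass, at most a fraction $\phi$ of the probed arms have $Y_j\ge\mu_j+\varepsilon$.

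Let $J(s)=|\{j\ge2:h_j>s/144\}|$.

**Lemma 2.** *Given the past, an executed level fails to be $\phi$-clean with probability at most $(3+1/\phi)\alpha q$. A $\phi$-clean level does not delete arm 1. If level $s>s_0$ is entered with set $S$ after only $\phi$-clean levels, then fewer than $2\phi|S|$ arms of $S$ have $h_j\le s/144$, and*

$$|S|\le3J(s). \tag{9}$$

*Proof.* In pass $k$, each one-sided deviation of size $\varepsilon$ has probability at most $\alpha q2^{-k}$. The first claim follows from Lemma 1, (4) and Markov's inequality. In a clean level $\theta-3\varepsilon\le\mu_1-2\varepsilon<Y_1$, so arm 1 is kept.

Consider the last pass of level $s/4$, whose tolerance is $\varepsilon=2s^{-1/2}$. Arm 1 was present at that level, so $\theta\ge\mu_1-2\varepsilon$. Since level $s$ is entered, this pass deleted every arm below the threshold and probed fewer than $2|S|$ arms.

An arm with $h_j\le s/144$ has $\Delta_j\ge6\varepsilon$. It can survive only if $Y_j\ge\mu_1-5\varepsilon\ge\mu_j+\varepsilon$. There are therefore fewer than $2\phi|S|\le|S|/2$ such survivors. It follows that $|S|\le2J(s)+1$. As $|S|\ge3$, this gives (9). ∎

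**Lemma 3.** *The probability that some epoch outputs a wrong arm in step 4 is at most $\delta/2$.*

*Proof.* Fix epoch $i$. Call arm $j$ *near* if $h_j\ge u$, and *far* otherwise. Arm 1 is near. Let $m$ be the number of other near arms, and put $x=W^{-1}\sum_{j\text{ far}}h_j$.

Let $\mathcal R$ be the event that $\theta\le\mu_1+\varepsilon$ at every executed level. By (4) and (8), $\mathbb P(\mathcal R^c)\le\alpha/i^2$. Let $\mathcal B$ be the event that $\mathcal R$ holds, verification is reached, arm 1 has been deleted, and at most one near arm survives.

Suppose the epoch outputs $a\neq1$ on $\mathcal R\setminus\mathcal B$. Then $S$ contains a near arm $j\ne a$, which can be chosen before $Z$ is drawn. Since $\mu_a-\mu_j\le u^{-1/2}$, test (6) passes with probability at most $\alpha/i^2$. So the epoch errs with probability at most $2\alpha/i^2+\mathbb P(\mathcal B)$. We bound $\mathbb P(\mathcal B)$ in two ways.

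*First bound.* On $\mathcal B$ there are exactly $M\ge2$ survivors, so some far arm survives. We may thus assume that far arms exist. Let $h_F$ be their largest $h_j$, and take $\phi=1/(4m+4)$.

Suppose a level $s>s_0$ with $s\ge144h_F$ is entered after only $\phi$-clean levels. By Lemma 2, more than half of $S$ is near, so $|S|<2(m+1)$. The number of far arms in $S$ is then less than $2\phi|S|<1$. This is impossible on $\mathcal B$.

On $\mathcal B$ some level is not $\phi$-clean, because arm 1 is deleted. The first such level must have $s=s_0$ or $s<144h_F$. The weight of level $s_0$ is at most $cK/T\le2^{1-i}$. In the other case, the weight is at most $3sJ(s)/W$ by (9). Summing over powers of $4$,

$$\sum_{s<144h_F}sJ(s)\le192\sum_{j\ge2}\min(h_j,h_F)\le192(m+1)xW .$$

Lemma 2 now gives

$$
\mathbb P(\mathcal B)\le(4m+7)\alpha\big(2^{1-i}+576(m+1)x\big)\le4032\,\alpha(m+1)^2(x+2^{-i}). \tag{10}
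$$

*Second bound.* Let $U$ be the set of arms that have $Y_j<\mu_j-\varepsilon$ in some pass of the epoch. We claim that every fixed set $I$ of arms satisfies

$$\mathbb P(I\subseteq U)\le\alpha^{|I|}. \tag{11}$$

Give pass $k$ of a level the allowance $\beta=\alpha q2^{-k}$. It is known before the pass, and the allowances sum to at most $\alpha$ by (8). Let $\gamma$ be $\alpha$ minus the allowances used so far, and let $d$ count the arms of $I$ not yet in $U$.

In a pass, these $d$ arms join $U$ independently, each with probability at most $\beta$. The conditional expectation of the next value of $\gamma^d$ is thus at most $(\beta+(\gamma-\beta))^d=\gamma^d$. So $\gamma^d$ is a nonnegative supermartingale. It equals $1$ when $d=0$, which proves (11).

On $\mathcal R$, an arm $j\notin U$ deleted at level $s$ satisfies $\mu_j-\varepsilon\le Y_j<\mu_1-2\varepsilon$. Hence $h_j<s<u$. On $\mathcal B$ we obtain three facts:

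- Every deleted near arm, including arm 1, belongs to $U$.
- The deleted far arms outside $U$ have $\sum h_j\le\sum_{\text{levels}}ns\le W$.
- The surviving far arms have $\sum h_j\le Mu=W$.

For $j\ge2$, put $x_j=1$ if $j$ is near and $x_j=h_j/W$ if $j$ is far. Then $x_j\le1$ and $\sum_{j\ge2}x_j=m+x$. On $\mathcal B$ we have $1\in U$ and $\sum_{j\in U\setminus\{1\}}x_j\ge m+x-3$. Expanding the product below and using (11) together with $e^{x_j}-1\le2x_j$,

$$
\begin{aligned}
\mathbb P(\mathcal B)&\le e^{3-m-x}\,\mathbb E\Big[\mathbf 1_{1\in U}\prod_{j\ge2}\big(1+(e^{x_j}-1)\mathbf 1_{j\in U}\big)\Big]\\
&\le\alpha e^{3-(1-2\alpha)(m+x)}\le\alpha e^{3-(m+x)/2}.
\end{aligned}\tag{12}
$$

*Summing over epochs.* The geometric mean of (10) and (12) gives

$$\mathbb P(\mathcal B)\le285\,\alpha\,(m+1)e^{-(m+x)/4}\big(\sqrt x+2^{-i/2}\big).$$

Epochs with the same $m$ have the same far arms, so $\sqrt x$ halves from one such epoch to the next. Their values of $\sqrt x\,e^{-x/4}$ therefore sum to at most $4$. Also $\sum_{m\ge0}(m+1)e^{-m/4}\le21$, and $\max_m(m+1)e^{-m/4}\cdot\sum_{i\ge1}2^{-i/2}\le5$. The total error probability is at most $(4+285\cdot89)\alpha<\delta/2$. ∎

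**Lemma 4.** *There is a universal constant $\kappa$ such that an epoch with*

$$T_i\ge\kappa\Big(\Phi+\sqrt{(1+c)h_2\ln i}\Big) \tag{13}$$

*stops with probability at least $1-8\alpha$.*

*Proof.* By Lemma 2 and (8), all executed levels are $\frac14$-clean with probability at least $1-7\alpha$. We show that the epoch is not abandoned on this event. To do so, we bound the weights and charges of all *entered* levels. In this proof, $o(1)$ denotes a quantity that tends to zero as $\kappa\to\infty$, uniformly in all other parameters.

*The terms $Tf(q)$.* Level $s_0$ has $q\le cK/(T\Lambda)\le1/(\kappa\Lambda)$, so $f(q)\le(2+\ln\kappa)/\kappa$.

Let $s=4^\ell>s_0$. An arm of $G_r$ counted by $J(s)$ has $r\ge\ell-4$ and $s\le4^{\ell-r}h_j$. Put $y=768H/W$. Then (9) gives

$$q\le\sum_{r\ge\ell-4}y\,p_r4^{\ell-4-r}\le y .$$

By (13), $y(L+\mathrm{Ent})\le768/\kappa^2$, so $y\le1$ for large $\kappa$. Monotonicity and subadditivity of $f$ give

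$$
\sum_{s>s_0}f(q)\le\sum_r\sum_{k\ge0}f(yp_r4^{-k})\le\tfrac43\,y\big(\Lambda+\mathrm{Ent}+1+\ln(1/y)\big)=o(1).
$$

*The last term of (5).* For $s>s_0$, the arm $j=J(s)+1$ has $h_j>s/144$, and $M<3j$ by (9). Hence

$$s\ln M\le144h_j\ln(3j)\le144D,\qquad s\le144h_2. \tag{14}$$

The levels grow geometrically, so those above $s_0$ contribute at most $192(D+(1+c)h_2\ln i)/T=o(1)T$.

Level $s_0$ contributes at most $T/2+(1+c)\ln i$. Since $\ln i\le2^{(i-1)/2}\le\sqrt{T/(1+c)}$ and $1+c\le T/\kappa$, this is at most $T/2+T/\sqrt\kappa$.

*The terms $cn$.* Level $s_0$ contributes $cK\le T/\kappa$. Any later level exceeds $\min\{T/\Lambda,T^2/(2\ln M)\}$. For large $\kappa$, (14) gives $s\ln M\le T^2/2$, so we must have $s>T/\Lambda$. Therefore $cn\le T\Lambda q\le Tf(q)$, and these terms sum to $o(1)T$.

The total charge is at most $(1/2+o(1))T$. For large $\kappa$, verification is thus reached with arm 1 in $S$.

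*Verification.* For $2\le k\le|S|$, the $k$th best survivor has a gap $d_k\ge\Delta_k$. We have $cMh_k\ln(k/\delta)\le4\Phi^2$. Indeed, for $c<1$ the left side is at most $3D$. For $c\ge1$ we have $k=M=2$, and it is at most $4cHL$. So (13) gives

$$ud_k^2\ge\frac{\kappa^2}4\max\{\ln(k/\delta),\ \ln i\}.$$

For large $\kappa$, the threshold in (6) is at most $d_k/2$ for every $k$. Arm 1 is then selected and passes the test, except with probability

$$2\sum_ke^{-ud_k^2/16}\le2\sum_{k\ge2}(\delta/k)^{\kappa^2/64}\le\alpha .\qquad∎$$

We now prove the two theorems. Condition (13) holds for all large $i$, so BSV stops almost surely. By Lemma 3 it belongs to $\Pi(\delta)$.

Put $z=\sqrt{(1+c)h_2}$ and $\ell=\ln\ln(e^e+z/T_1)\ge1$. If $T_i=yz\sqrt\ell$ with $y\ge1$, then $i=1+\log_2(y\sqrt\ell\,z/T_1)$, so $\ln i=O(\ell+\ln y)$. Thus $T_i\ge2\kappa z\sqrt{\ln i}$ whenever $y$ exceeds a universal constant. It follows that (13) holds for all $i\ge i^*$, for an index $i^*$ with

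$$T_{i^*}=O\big(T_1+\Phi+z\sqrt\ell\big). \tag{15}$$

By Lemma 4, epoch $i^*+k$ is reached with probability at most $(8\alpha)^k$. By Lemma 1, the expected cost is $O(T_{i^*})$. With probability at least $1-\delta/2-8\alpha\ge1-\delta$, the policy is correct and stops by epoch $i^*$, at cost $O(T_{i^*})$.

In Theorem 1, $z\le T_1$ and $z\le\sqrt D+\sqrt{cHL}\le\Phi$, so (15) is $O(\Phi)$. In Theorem 2, $z/T_1\le1/(\Delta\sqrt{1+c})$, so (15) is $O(\Phi+\Psi)$. ∎

### B. Proof of Theorem 3

Let $\eta_k$ be the number of samples of arm $k$, and let $N_k$ be the sum of the round numbers at which they were taken. Then $\eta_k\le\tau$ and $N_k\le\tau\eta_k$. We use a standard change of measure based on Hölder's inequality.

**Lemma 5.** *Let $\nu,\nu'$ be any two mean vectors. Let $E\subseteq\{\tau<\infty\}$ be an event determined by the run, on which $V:=\sum_kN_k(\mu_k-\mu_k')^2\le v$. For every $p>1$,*

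$$\mathbb P_\nu(E)\le\mathbb P_{\nu'}(E)^{1-1/p}e^{(p-1)v/2}.$$

*In particular, $\mathbb P_\nu(E)^2\le e^v\,\mathbb P_{\nu'}(E)$.*

*Proof.* Let $X=\sum t(\mu_k-\mu'_k)(X_{k,t}-\mu_k')$, summed over all observed rewards $X_{k,t}$. On $\{\tau<\infty\}$, the likelihood ratio of $\nu'+p(\nu-\nu')$ to $\nu'$ is $R_p=e^{pX-p^2V/2}$. Hence $\mathbb E_{\nu'}[R_p\mathbf 1_E]\le1$. Also $R_1^p=R_pe^{p(p-1)V/2}$. Apply Hölder's inequality to $\mathbb P_\nu(E)=\mathbb E_{\nu'}[R_1\mathbf 1_E]$. ∎

**Part (i).** Relabel the arms uniformly at random before running $\pi$. The resulting policy is symmetric, belongs to $\Pi_\Delta(\delta)$, and has expected cost $\overline{\mathcal C}=\overline{\mathcal C}_\pi(\nu)$. We may assume this is finite.

Put $T=20\overline{\mathcal C}$ and $\mathcal E=\{\hat k=1,\ \mathcal C\le T\}$. Then $\mathbb P_\nu(\mathcal E)\ge0.9$. On $\mathcal E$, every $N_k\le T^2$ and $\sum_kN_k\le T^2/c$.

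*The term $\sqrt D$.* Fix $j\ge2$. Some $k\in\{2,\dots,j\}$ has $\mathbb P_\nu(\hat k=k)\le\delta/(j-1)$. Let $\nu'$ exchange the means of arms $1$ and $k$. By symmetry, $\mathbb P_{\nu'}(\mathcal E)\le\delta/(j-1)$. Lemma 5 gives

$$2T^2\Delta_j^2\ge\ln\frac{0.81(j-1)}\delta\ge\frac12\ln\frac j\delta .$$

Thus $T\ge\sqrt D/2$.

*The terms $1+cK$ and $\sqrt{cHL}$.* For $j\ge2$, let $\nu^j$ raise the mean of arm $j$ to $\mu_1+\Delta$. This instance has gap $\Delta$, and the mean moves by at most $2\Delta_j$. Lemma 5 with $v=L/5$ gives

$$\mathbb P_\nu(\hat k=1,\ N_j\le h_jL/20)\le\delta^{2/5}<0.31. \tag{16}$$

So the event $\mathcal E_j=\mathcal E\cap\{N_j>h_jL/20\}$ has probability at least $1/2$. Every suboptimal arm is thus sampled with probability at least $1/2$, which gives $\overline{\mathcal C}\ge(1+cK)/4$.

Put $a_j=\mathbb E_\nu[N_j\mathbf 1_{\mathcal E}]/h_j$. Then $a_j\ge L/40$, and hence

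$$HL/40\le\sum_{j\ge2}a_jh_j\le T^2/c. \tag{17}$$

*The entropy term.* In each nonempty group $G_r$, choose a representative that minimizes $a_j$, and call the minimum $b_r$. By (17), $\sum_rp_rb_r\le T^2/(cH)$. We claim that

$$|\{r:b_r\le z\}|\le e^{45z}\qquad\text{for all }z\ge1. \tag{18}$$

Assume this set is nonempty. Among its representatives, let $k$ have the largest gap, and let $j\in G_r$ be any other one. By Markov's inequality, the event

$$E_j=\mathcal E_j\cap\{N_j\le8zh_j,\ N_k\le8zh_k\}$$

has $\mathbb P_\nu(E_j)\ge1/4$.

Let $\nu'$ give arm $j$ the mean $\mu_1+\Delta$ and arm $k$ the mean $\mu_j$. On $E_j$ we have $V\le32z+8z$, so $\mathbb P_{\nu'}(E_j)\ge e^{-40z}/16$. On $E_j$ we also have $N_j\in I_r:=[4^r/8,\ 32z\,4^r]$.

The instance $\nu'$ is $\nu^k$ with the labels $j$ and $k$ exchanged. By symmetry,

$$\mathbb P_{\nu^k}(\tau<\infty,\ N_k\in I_r)\ge e^{-40z}/16 .$$

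The law on the left does not depend on $j$. Each real number lies in at most $1+\log_4(256z)\le5z$ of the intervals $I_r$. The count in (18) is therefore at most $1+80ze^{40z}\le e^{45z}$, as claimed.

Order the groups by increasing $b_r$. By (18), the rank $\ell_r$ of group $r$ satisfies $\ln\ell_r\le45(1+b_r)$. Since $\sum_{\ell\ge1}1/(2\ell^2)<1$, Gibbs' inequality gives

$$\mathrm{Ent}\le\sum_rp_r\ln(2\ell_r^2)\le91+90\,\frac{T^2}{cH}.$$

Together with (17), this gives $cH(L+\mathrm{Ent})=O(T^2)$. Every term of $\Phi$ is now $O(\overline{\mathcal C})$, which proves (i).

**Part (ii).** Discard the finitely many $r$ for which arm 2 is not second best. Fix $z\ge1$, and call $r$ *cheap* if $\mathbb E_{\nu_r}[\mathcal C_\pi]\le2^r\sqrt{(1+c)z}/20$.

Since $(1+c)\eta_2\le\mathcal C_\pi$, we have $N_2\le\mathcal C_\pi^2/(1+c)$. For cheap $r$, it follows that $\mathbb P_{\nu_r}(\hat k=1,\ N_2\le z4^r)\ge0.9$. Inequality (16) did not use symmetry, so

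$$\mathbb P_{\nu_r}\big(\tau<\infty,\ N_2\in[4^r/8,\ z4^r]\big)\ge1/2 .$$

Let $\nu_\infty$ be the mean vector with $\mu_2=\mu_1$. By Lemma 5, the same event has probability at least $e^{-z}/4$ under $\nu_\infty$. Each real number lies in at most $1+\log_4(8z)\le3z$ of these intervals. So at most $12ze^z$ indices are cheap.

Take $z=(\ln n)/3$. All but $o(n)$ indices $r\le n$ are then not cheap, and they satisfy the claimed bound because $20\sqrt3<35$. ∎

### C. Proof of Theorem 4

**Lower bound.** Fix $0<\lambda_0<\lambda<1$ and a small $\xi>0$. Consider a run with $\hat k=1$ and $\mathcal C\le\lambda_0\Gamma\sqrt L$. Round $(\tau+1)/\sqrt L$ and each $\eta_k/\sqrt L$ up to positive multiples of $\xi$, and call the results $t$ and $n_k$. Then $0<n_k\le t$.

The sum $N_k$ is largest when the samples are taken in the last rounds. Hence

$$N_k\le w(\tau+1,\eta_k)\le L\,w_k,\qquad\text{where } w_k=w(t,n_k).$$

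For small $\xi$ and all small $\delta$,

$$t+c\sum_kn_k\le\lambda_0\Gamma+L^{-1/2}+(1+cK)\xi<\lambda\Gamma .$$

So the vector $(t,n_1,\dots,n_K)$ lies in a finite set that does not depend on $\delta$. Fix one such vector.

Divided by $\lambda$, this vector has objective value below $\Gamma$, so it is infeasible for (7). Thus some $j\ge2$ has $\Delta_j^2/(w_1^{-1}+w_j^{-1})<2\lambda^2$. The left side equals $\sum_kw_k(\mu_k-\mu'_k)^2$ when $\mu_1$ and $\mu_j$ are both moved to their $w$-weighted average. A small perturbation gives an instance $\nu'$ whose unique best arm is not arm 1, and for which this sum is still below $2\lambda^2$.

Apply Lemma 5 with $v=2\lambda^2L$ and $p=1/\lambda$. The runs under consideration that have this vector have probability at most $e^{-(1-\lambda)^2L}$. Summing over the finite set and adding the error probability $\delta$ gives $\mathbb P_\nu(\mathcal C\le\lambda_0\Gamma\sqrt L)\to0$. Letting $\lambda_0\uparrow1$ proves the lower bound.

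**Correctness of PWV.** Lemmas 1–4 still apply to the steps of BSV, because they use only fresh samples of variance at most $1/T$. At most one plan is tried. Given the past, its estimates are independent with $Z_k\sim\mathcal N(\mu_k,1/Q_k)$. A wrong candidate passes the test against arm 1 with probability at most $e^{-L'}=\delta/2$. With Lemma 3, this gives PWV $\in\Pi(\delta)$.

**Cost for fixed $\delta$.** Take $t=\sqrt{8h_2+16cH}$, $n_j=8h_j/t$ for $j\ge2$, and $n_1=n_2$. This point is feasible for (7), since $w(t,n)\ge nt/2$. Its objective value is at most $2t$, so

$$\Gamma(\nu)\le8\sqrt{h_2+cH}\le8\sqrt{1+cK}/\Delta . \tag{19}$$

Call a pilot *accurate* if all its errors are at most $\rho_i$. By (4), this has conditional probability at least $1-1/L$. If an accurate pilot triggers a plan, then $a=1$ and $|\Delta_j-\hat\Delta_j|\le\zeta\hat\Delta_j$ for all $j\ge2$. That plan costs at most

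$$\frac{1+\zeta}{1-2\zeta}\,\Gamma(\nu)\sqrt{L'}+1+cK, \tag{20}$$

which is $O(\Phi)$ by (19).

Any plan triggered in epoch $i$ has $1/\hat\Delta\le\sqrt{v_i}$. Applying (19) to the planned gaps shows that it costs $O(T_i\sqrt L)$. Inaccurate pilots therefore add only $O(T_i)$ to the conditional expected cost of the epoch. The pilot itself costs at most $2T_i$.

The expected cost of PWV is thus at most (20) plus

$$O\Big(\sum_iT_i\,\mathbb P(\text{epoch } i\text{ is reached})\Big). \tag{21}$$

By Lemma 4 and (15), this is $O(\Phi+\Psi)$.

**Cost as $\delta\to0$.** From here on, constants may depend on $\nu$ and $c$. The quantity (20) equals $(\Gamma+o(1))\sqrt L$. It remains to show that (21) is $o(\sqrt L)$.

Consider a plan that follows an accurate pilot, and put $\sigma_j^2=1/Q_1+1/Q_j$. Since $Q_k\ge L'w(t,n_k)$, the constraints of (7) give $\sqrt{2L'}\,\sigma_j\le(1-2\zeta)\hat\Delta_j$. Therefore

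$$\Delta_j-\sqrt{2L'}\,\sigma_j\ge\zeta\hat\Delta_j\ge\zeta\sqrt{2L'}\,\sigma_j .$$

The test fails with probability at most $Ke^{-\zeta^2L'}$.

Let $i_0$ be the first epoch with $\rho_{i_0}\le\zeta\Delta/4$. Then $T_{i_0}=O(L^{1/4}\sqrt{\ln L})$ and $i_0=O(\ln L)$. An accurate pilot in this epoch has $\hat\Delta\ge\Delta/2$, so it triggers a plan. Hence epoch $i_0+1$ is reached with probability at most

$$\omega=i_0/L+Ke^{-\zeta^2L'}\to0 .$$

From epoch $i^*$ on, each epoch that is reached stops with probability at least $1-8\alpha$, and $T_{i^*}=O(\sqrt L)$ by (15). So (21) is $O(T_{i_0}+\omega T_{i^*})=o(\sqrt L)$. ∎

## VI. Conclusions and Future Work

The optimal cost of best arm identification with variance $\sigma^2/t$ is $\Theta(\Phi)$ on every instance, after averaging over labelings. Knowing the gap suffices to attain it. A policy without side information must pay the further term $\Psi$ on almost all gap scales, and need pay no more. As $\delta\to0$, the optimal expected cost over $\Pi(\delta)$ is $(\Gamma+o(1))\sqrt{\ln(1/\delta)}$.

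The universal constants in our upper bounds are large, and we have not evaluated the policies numerically. We have also not determined the exact leading constant for the class $\Pi_\Delta(\delta)$. Other variance profiles, and the temporally correlated rewards suggested in [1], remain to be studied.
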